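\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\wU}{\widetilde{U}}
\newcommand{\wL}{\widetilde{\Lambda}}
\newcommand{\DD}{\mathbb{D}_{2}}
\newcommand{\CC}{\mathbb{C}^{n\times n}}

\title{A short proof of the Xu--Zhang perturbation bounds\\ for the spectrum of a normal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\CC$ be normal and let $\wA=A+E$ be arbitrary. Xu and Zhang obtained nine upper bounds for the $\ell^{2}$ matching distance between the spectra of $A$ and $\wA$. We derive all nine from the Hoffman--Wielandt theorem and one elementary lemma, which estimates the angle between a normal matrix and the nilpotent part of a Schur form. The proof also improves the constants. If $\wA$ is unitarily similar to a direct sum of $s$ upper triangular blocks, then the order of the largest block can replace $n-s+1$. In addition, we determine the best bound in terms of that order, $\|E\|_{F}$, $|\tr(E)|$ and the departure from normality of $\wA$. The Xu--Zhang eigenvalue bounds for Hermitian $A$ follow from the same argument.
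\end{abstract}

\section{Introduction}

We equip $\CC$ with the real inner product $\langle X,Y\rangle:=\operatorname{Re}\tr(Y^{\ast}X)$, whose norm is the Frobenius norm $\|\cdot\|_{F}$. For $M\in\CC$, put
\[
M_{0}:=M-\frac{\tr(M)}{n}I,\qquad
\delta(M):=\|M_{0}\|_{F}=\Big(\|M\|_{F}^{2}-\frac{1}{n}|\tr(M)|^{2}\Big)^{1/2}.
\]
Throughout, $A\in\CC$ is normal and $\wA=A+E$ is arbitrary. Their eigenvalues, counted with multiplicity, are $\{\lambda_{i}\}_{i=1}^{n}$ and $\{\widetilde{\lambda}_{i}\}_{i=1}^{n}$. We study
\[
\DD:=\min_{\pi}\Big(\sum_{i=1}^{n}\big|\widetilde{\lambda}_{\pi(i)}-\lambda_{i}\big|^{2}\Big)^{1/2},
\]
where $\pi$ runs over the permutations of $\{1,\ldots,n\}$. With this definition, a single permutation satisfies all the bounds below.

Let $\wU$ be a unitary matrix such that
\begin{equation}\label{schur}
\wU^{\ast}\wA\wU=\diag\big(\wA_{1},\ldots,\wA_{s}\big)=\wL+\Delta,
\end{equation}
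where $\wA_{i}$ is upper triangular of order $n_{i}\geq1$, $\wL$ is diagonal, and $\Delta$ is strictly upper triangular. Schur's theorem always provides such a decomposition with $s=1$. The number $\|\Delta\|_{F}=(\|\wA\|_{F}^{2}-\sum_{i}|\widetilde{\lambda}_{i}|^{2})^{1/2}$ does not depend on $\wU$. It is Henrici's \emph{departure from normality} of $\wA$~\cite{He}.

Hoffman and Wielandt~\cite{HW} showed that $\DD\leq\|E\|_{F}$ when $\wA$ is also normal. For arbitrary $\wA$, Sun~\cite{Su} and later Li and Sun~\cite{LS} obtained, respectively,
\begin{equation}\label{old}
\DD\leq\sqrt{n}\,\|E\|_{F}\qquad\text{and}\qquad\DD\leq\sqrt{n-s+1}\,\|E\|_{F}.
\end{equation}
For Hermitian $A$, Kahan's work~\cite{Ka} gives the constant $\sqrt{2}$, and Li and Vong~\cite{LV} gave bounds involving $\|\Delta\|_{F}$. Xu and Zhang~\cite{XZ} refined these results by means of $\delta(\cdot)$. Their main results, Theorems 3.6 and 3.10 of~\cite{XZ}, consist of nine inequalities, among them
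\begin{align*}
\DD^{2}&\leq\|E\|_{F}^{2}+(n-s)\,\delta(E)^{2},\\
\DD^{2}&\leq\|E\|_{F}^{2}+2\sqrt{\frac{n-1}{n}}\,\delta(A)\|\Delta\|_{F}-\|\Delta\|_{F}^{2}.
\end{align*}
Xu~\cite{Xu} subsequently applied bounds of the first kind to general matrices.

The proof in~\cite{XZ}, which is the only one we know for the full set of inequalities, splits $\wU^{\ast}A\wU$ and $\wU^{\ast}E\wU$ into triangular parts and has two branches. Theorem 3.6 rests on an identity of Sun and five further lemmas. Theorem 3.10 needs a separate block-by-block analysis, based on a row estimate quoted from~\cite{LS}.

In this paper, both branches are replaced by one short lemma, applied twice. Two observations make this possible. First, if the indices are numbered afresh inside each block, then the block case is no harder than the case $s=1$. Second, the only parts of $A$ and $E$ that need to be tracked are their components along $\Delta$, which are two real numbers. We use neither \eqref{old} nor any lemma of~\cite{Su,LS,XZ}. The resulting constants depend only on the largest block. For instance, Theorem~\ref{main} gives
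\[
\DD^{2}\leq\|E\|_{F}^{2}+\Big(\max_{i}n_{i}-1\Big)\delta(E)^{2}.
\]

Several ingredients come from earlier work. Comparing $A$ with the diagonal of a Schur form of $\wA$ is the usual first step; see~\cite{Su,XZ} and~\cite[Problem VI.8.11]{Bh}. Identity \eqref{balance} below, in the case $h_{i}=i-1$, is Sun's identity~\cite[Lemma 2.1]{Su}. The use of $\delta(\cdot)$ and the form of the bounds in Theorem~\ref{main} are due to Xu and Zhang. The related problem of the spectral-norm distance from a normal matrix to the nilpotent matrices is studied in the recent preprint~\cite{Her}, which is not used here.

Section 2 contains the lemma. Section 3 proves the main theorem and then an optimal form of it. Section 4 treats Hermitian matrices, and Section 5 concludes.

\section{Preliminaries}

Apart from Schur's theorem, we quote only the following classical result.

\begin{lemma}[Hoffman--Wielandt~\cite{HW}]\label{hw}
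If $X,Y\in\CC$ are normal, then their eigenvalues $\{x_{i}\}$ and $\{y_{i}\}$ can be ordered so that $\sum_{i}|x_{i}-y_{i}|^{2}\leq\|X-Y\|_{F}^{2}$.
\end{lemma}

The next lemma says that a normal matrix cannot be nearly parallel to $\Delta$, however its diagonal is altered.

\begin{lemma}\label{angle}
Let $A\in\CC$ be normal, let $k\geq0$ be an integer, and let $h_{1},\ldots,h_{n}\in\{0,\ldots,k\}$. Suppose that $\Delta\in\CC$ satisfies $\Delta_{ij}=0$ unless $h_{i}<h_{j}$. Then
\begin{equation}\label{key}
(k+1)\langle A,\Delta\rangle^{2}\leq k\,\|A-D\|_{F}^{2}\,\|\Delta\|_{F}^{2}
\quad\text{for every diagonal }D\in\CC.
\end{equation}
\end{lemma}

\begin{proof}
Since $AA^{\ast}=A^{\ast}A$, the $i$-th row and the $i$-th column of $A$ have the same length. They share their diagonal entry, so the same is true of $B=(b_{ij}):=A-D$. Multiplying $\sum_{j}|b_{ji}|^{2}-\sum_{j}|b_{ij}|^{2}=0$ by $h_{i}$ and summing over $i$ gives
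\begin{equation}\label{balance}
\sum_{i,j}(h_{j}-h_{i})|b_{ij}|^{2}=0.
\end{equation}
The weight $k+h_{j}-h_{i}$ is always non-negative, and it is at least $k+1$ where $\Delta_{ij}\neq0$. Hence
\begin{equation}\label{mass}
(k+1)\sum_{\Delta_{ij}\neq0}|b_{ij}|^{2}\leq\sum_{i,j}(k+h_{j}-h_{i})|b_{ij}|^{2}=k\|B\|_{F}^{2}.
\end{equation}
As $\Delta$ has zero diagonal, $\langle A,\Delta\rangle=\langle B,\Delta\rangle$. The Cauchy--Schwarz inequality over the nonzero entries of $\Delta$ now yields \eqref{key}.
\end{proof}

\section{Bounds for the spectrum of a normal matrix}

\subsection{The main estimates}

\begin{theorem}\label{main}
Let $A\in\CC$ be normal, let $\wA=A+E$ have the decomposition \eqref{schur}, and let $k$ be any integer with $n_{i}\leq k+1$ for all $i$. Then
\begin{subequations}\label{six}
\begin{align}
\DD^{2}&\leq\|E\|_{F}^{2}+k\,\delta(E)^{2},\label{ba}\\
\DD^{2}&\leq\|E\|_{F}^{2}+\sqrt{k+1}\,\delta(E)\|\Delta\|_{F},\label{bb}\\
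\DD^{2}&\leq\|E\|_{F}^{2}+2\delta(E)\|\Delta\|_{F}+\|\Delta\|_{F}^{2},\label{bc}\\
\DD^{2}&\leq\|E\|_{F}^{2}+2\sqrt{k}\,\delta(E)\|\Delta\|_{F}-\|\Delta\|_{F}^{2},\label{bd}\\
\DD^{2}&\leq\|E\|_{F}^{2}+\frac{k}{k+1}\,\delta(A)^{2},\label{be}\\
\DD^{2}&\leq\|E\|_{F}^{2}+2\sqrt{\frac{k}{k+1}}\,\delta(A)\|\Delta\|_{F}-\|\Delta\|_{F}^{2}.\label{bf}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
After a unitary similarity, we may assume that $A+E=\wL+\Delta$. Number the indices $0,1,2,\ldots$ in order within each block, and let $h_{i}$ be the number given to index $i$. Then Lemma~\ref{angle} applies, so \eqref{key} holds.

Put $d:=\|\Delta\|_{F}$. If $d=0$, all six bounds follow from Lemma~\ref{hw}. Otherwise, set
\[
p:=\langle A,\Delta\rangle/d,\qquad q:=\langle E,\Delta\rangle/d.
\]
Since $\Delta$ is orthogonal to all diagonal matrices, $p+q=d$. Therefore
\[
g:=d^{2}-2dq=d(p-q)=p^{2}-q^{2}=2dp-d^{2}.
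\]
Lemma~\ref{hw}, applied to $A$ and $\wL$, gives
\begin{equation}\label{excess}
\DD^{2}\leq\|A-\wL\|_{F}^{2}=\|\Delta-E\|_{F}^{2}=\|E\|_{F}^{2}+g.
\end{equation}
Since $\langle E_{0},\Delta\rangle=dq$, we also have $|q|\leq\delta(E)$ and $\|\Delta-E_{0}\|_{F}^{2}=\delta(E)^{2}+g$.

Both $A_{0}$ and $\Delta-E_{0}=A-\wL+\frac{\tr(E)}{n}I$ differ from $A$ by a diagonal matrix. Thus \eqref{key} gives $(k+1)p^{2}\leq k\,\delta(A)^{2}$ and $(k+1)p^{2}\leq k\big(\delta(E)^{2}+p^{2}-q^{2}\big)$, that is,
\begin{equation}\label{two}
p^{2}\leq\frac{k}{k+1}\,\delta(A)^{2}\qquad\text{and}\qquad p^{2}\leq k\big(\delta(E)^{2}-q^{2}\big).
\end{equation}

The six bounds can now be read off from \eqref{excess}. Inserting \eqref{two} into $g\leq p^{2}$ gives \eqref{be} and \eqref{ba}. Inserting it into $g=2dp-d^{2}$ gives \eqref{bf} and \eqref{bd}. Inserting $|q|\leq\delta(E)$ into $g=d^{2}-2dq$ gives \eqref{bc}. Finally, \eqref{bb} follows from $g=d(p-q)$, because the Cauchy--Schwarz inequality gives
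\[
p-q\leq\sqrt{k}\sqrt{\delta(E)^{2}-q^{2}}+|q|\leq\sqrt{k+1}\,\delta(E).\qedhere
\]
\end{proof}

\begin{remark}
For $s=1$ and $k=n-1$, the bounds \eqref{six} are exactly \cite[Theorem 3.6]{XZ}. For any $s$, we have $n_{i}\leq n-s+1$, so $k=n-s$ is admissible. With this choice, \eqref{ba}, \eqref{bb} and \eqref{bd} are exactly \cite[Theorem 3.10]{XZ}. Since $\delta(E)\leq\|E\|_{F}$, the bounds \eqref{old} follow as well.

The choice $k=\max_{i}n_{i}-1$ is smaller than $n-s$ whenever two blocks have order at least $2$. For example, with $n/2$ blocks of order $2$, the Li--Sun constant $\sqrt{n/2+1}$ drops to $\sqrt{2}$.
\end{remark}

\subsection{Further estimates}

The proof of the Xu--Zhang theorems is now complete, and this subsection records some by-products. The block structure entered the proof only through \eqref{key}. Hence \eqref{six} holds for any Schur form and any $k\geq0$ for which $\wU^{\ast}A\wU$ and $\Delta$ satisfy \eqref{key}.

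\begin{remark}
One may take for $k$ the lower bandwidth of $\wU^{\ast}E\wU$, that is, the least $k\geq0$ such that its $(i,j)$ entry vanishes whenever $i-j>k$. Indeed, $B=\wU^{\ast}A\wU-D$ has the same lower bandwidth. With $h_{i}=i$, the weight $k+j-i$ is therefore non-negative wherever $b_{ij}\neq0$, and \eqref{mass} remains valid. This recovers \cite[Lemmas 3.4 and 3.5]{XZ}.
\end{remark}

\begin{remark}
One may also take $k=m-1$, where $m$ is the degree of the minimal polynomial $\prod_{l=1}^{m}(z-\mu_{l})$ of $\wA$. To see this, let $V_{0}=\{0\}$ and $V_{l}=\ker\prod_{j\leq l}(\wA-\mu_{j}I)$. Choose an orthonormal basis $u_{1},\ldots,u_{n}$ adapted to $V_{1}\subset\cdots\subset V_{m}=\mathbb{C}^{n}$, and put $h_{i}=l-1$ for $u_{i}\in V_{l}\cap V_{l-1}^{\perp}$. Since $(\wA-\mu_{l}I)V_{l}\subset V_{l-1}$, this basis gives a Schur form to which Lemma~\ref{angle} applies. In particular, $\DD\leq\sqrt{m}\,\|E\|_{F}$.
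\end{remark}

Solving the second inequality in \eqref{two} exactly gives an optimal bound. The extremal matrices are scaled and shifted versions of the familiar pair formed by a cyclic shift and a Jordan block.

\begin{theorem}\label{sharp}
Under the assumptions of Theorem~\ref{main}, let $k\geq1$ and write $d=\|\Delta\|_{F}$ and $\varepsilon=\delta(E)$. Then $d\leq\sqrt{k+1}\,\varepsilon$ and
\begin{equation}\label{opt}
\DD^{2}\leq\|E\|_{F}^{2}+\frac{(k-1)d^{2}+2d\sqrt{k\big((k+1)\varepsilon^{2}-d^{2}\big)}}{k+1}.
\end{equation}
If $1\leq k\leq n-1$, then for all prescribed values with $\|E\|_{F}\geq\varepsilon\geq d/\sqrt{k+1}\geq0$, equality holds for some such pair $A,\wA$ with $\max_{i}n_{i}=k+1$.
\end{theorem}

\begin{proof}
For $d=0$, \eqref{opt} is Lemma~\ref{hw}. For $d>0$, \eqref{two} gives $p^{2}+k(d-p)^{2}\leq k\varepsilon^{2}$, or equivalently
\[
\big((k+1)p-kd\big)^{2}\leq k\big((k+1)\varepsilon^{2}-d^{2}\big).
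\]
The right-hand side is thus non-negative, and
\[
p\leq p_{+}:=\frac{kd+\sqrt{k((k+1)\varepsilon^{2}-d^{2})}}{k+1}.
\]
By \eqref{excess}, $\DD^{2}\leq\|E\|_{F}^{2}+2dp_{+}-d^{2}$, which is \eqref{opt}.

For equality, let $J\in\CC$ have ones in positions $(1,2),\ldots,(k,k+1)$ and zeros elsewhere. Let $C$ be $J$ with an additional one in position $(k+1,1)$. Then $C$ is the direct sum of a cyclic shift and a zero matrix, so it is normal. For real $\mu$, take
\[
A=\frac{p_{+}}{\sqrt{k}}\,C,\qquad\wA=\mu I+\frac{d}{\sqrt{k}}\,J.
\]
Then $\|\Delta\|_{F}=d$ and $\delta(E)^{2}=(d-p_{+})^{2}+p_{+}^{2}/k=\varepsilon^{2}$. Moreover, $\|E\|_{F}^{2}=n\mu^{2}+\varepsilon^{2}$, which takes the prescribed value for a suitable $\mu$. All eigenvalues of $\wA$ equal $\mu$, and $\tr(A)=0$. Hence $\DD^{2}=n\mu^{2}+(k+1)p_{+}^{2}/k$, and so
\[
\DD^{2}-\|E\|_{F}^{2}=p_{+}^{2}-(d-p_{+})^{2}=2dp_{+}-d^{2}.\qedhere
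\]
\end{proof}

\section{Bounds for the spectrum of a Hermitian matrix}

When $A$ is Hermitian, the sizes of the blocks play no role.

\begin{theorem}\label{herm}
Let $A\in\CC$ be Hermitian and let $\wA=A+E$ be arbitrary. Then \eqref{six} and \eqref{opt} hold with $k=1$.
\end{theorem}

\begin{proof}
For diagonal $D$, the matrix $B=\wU^{\ast}A\wU-D$ satisfies $|b_{ij}|=|b_{ji}|$. Hence $2\sum_{i<j}|b_{ij}|^{2}\leq\|B\|_{F}^{2}$. As in Lemma~\ref{angle}, the Cauchy--Schwarz inequality gives \eqref{key} with $k=1$. The proofs of \eqref{six} and \eqref{opt} then apply unchanged.
\end{proof}

\begin{remark}
With $k=1$, the bounds \eqref{ba}, \eqref{bb}, \eqref{bd}, \eqref{be} and \eqref{bf} are the five bounds of \cite[Theorem 4.2]{XZ}, while \eqref{opt} becomes
\[
\DD^{2}\leq\|E\|_{F}^{2}+\|\Delta\|_{F}\sqrt{2\delta(E)^{2}-\|\Delta\|_{F}^{2}}.
\]
\end{remark}

\section{Conclusions}

Once the Hoffman--Wielandt theorem has been applied, the Xu--Zhang bounds for a normal matrix reduce to the angle estimate \eqref{key} and elementary algebra in the two numbers $p$ and $q$. The Schur, block, banded and Hermitian cases differ only in the value of $k$ for which that estimate holds. In the block case, $k+1$ may be taken to be the order of the largest block, and for $k\geq1$ the resulting bound \eqref{opt} cannot be improved in terms of the quantities it contains.

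\begin{thebibliography}{99}
\small

\bibitem{He} P. Henrici, Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices, Numer. Math. 4 (1962) 24--40.

\bibitem{HW} A.J. Hoffman, H.W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J. 20 (1953) 37--39.

\bibitem{Su} J.-G. Sun, On the variation of the spectrum of a normal matrix, Linear Algebra Appl. 246 (1996) 215--223.

\bibitem{LS} W. Li, W. Sun, The perturbation bounds for eigenvalues of normal matrices, Numer. Linear Algebra Appl. 12 (2005) 89--94.

\bibitem{Ka} W.M. Kahan, Spectra of nearly Hermitian matrices, Proc. Amer. Math. Soc. 48 (1975) 11--17.

\bibitem{LV} W. Li, S.-W. Vong, On the variation of the spectrum of a Hermitian matrix, Appl. Math. Lett. 65 (2017) 70--76.

\bibitem{XZ} X. Xu, C.-S. Zhang, New perturbation bounds for the spectrum of a normal matrix, J. Math. Anal. Appl. 455 (2017) 1937--1955; arXiv:1612.05759. Statement numbers refer to the arXiv text.

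\bibitem{Xu} X. Xu, New upper bounds for the spectral variation of a general matrix, arXiv:1703.02422.

\bibitem{Bh} R. Bhatia, Matrix Analysis, Springer, New York, 1997.

\bibitem{Her} Herrero's conjecture and the distance from self-adjoint matrices to nilpotents, preprint, arXiv:2612.45082.

\end{thebibliography}

\end{document}
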